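\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\h}[1]{\underline{#1}}
\newcommand{\q}[1]{\multicolumn{1}{|c}{#1}}
\newcommand{\tm}[1]{\texttt{#1}}

\title{Single Round Robin Schedules with Minimum Breaks That Are Ranking-Fair in All but Twenty Matches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A single round robin schedule is ranking-fair if each team alternates between home and away along the list of its opponents sorted by strength. Wessel, Hurkens and Spieksma constructed ranking-fair schedules with the minimum number of breaks when the number $n$ of teams is a multiple of 4, and settled the other even $n\le 98$ by computer. We extend their theorem to every even $n$, up to an additive constant. There is always a schedule with the minimum number $n$ of (circular) breaks in which at most 20 matches have the wrong venue. There is also a ranking-fair schedule with at most $n+80$ breaks, in which at most 18 teams have more than one break. The construction is explicit. We do not decide whether the wrong venues can be avoided altogether when $n\equiv 2\pmod 4$ and $n>98$.
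\end{abstract}

\setcounter{section}{-1}
\section{Prologue}
The organizer of a chess tournament may want each player's colours to alternate in two ways: from one round to the next, and from one opponent to the next on the rating list. With twelve or sixteen players, the second wish can be granted at no cost to the first. With fourteen players it cannot~\cite{whs}. One might fear that for large fields of $4k+2$ players this conflict affects more and more games. We prove that it never has to affect more than twenty.

\section{Introduction}
In a single round robin tournament two teams meet only once, so only one of them enjoys the home advantage. The classical way to spread this advantage is over time. A \emph{break} is a pair of consecutive home games, or of consecutive away games, of one team, and schedules with the least possible number of breaks have been studied since the work of De Werra~\cite{dew}. Van 't Hof et al.~\cite{hof} combine this objective with a constraint on the strengths of the teams, and Lambers et al.~\cite{lgs} study how much freedom such schedules leave.

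Wessel, Hurkens and Spieksma~\cite{whs} proposed to spread the advantage over the ranking as well, and called a schedule that does so perfectly \emph{ranking-fair}. The practical effect of the allocation of home games has since been examined by Csat\'o et al.~\cite{cfh}, who find no significant effect in three football leagues. Our question is the combinatorial one: how well can the two objectives be combined?

The main theorem of~\cite{whs} says that they can be combined perfectly when the number $n$ of teams is divisible by four. For $n\equiv 2\pmod 4$, that paper shows that this is impossible for $n\in\{6,10,14\}$ and, by integer programming, possible for $18\le n\le 98$. We know of no result for larger $n\equiv2\pmod 4$, apart from the linear bound that can be read off from the circle method (Lemma~\ref{lem:circle}). We contribute the following.
\begin{itemize}
\item We show how to expand a finite table on 14 or 18 teams, called a seed, into a minimum-break schedule with any multiple of eight additional teams. Every match of an additional team has its fair venue (Section~\ref{sec:seed}).
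\item We give two seeds and obtain our main result (Theorem~\ref{thm:main}). For every even $n$, some minimum-break schedule has at most 20 matches at the wrong venue, and some ranking-fair schedule has at most $n+80$ breaks (Section~\ref{sec:results}).
\item We deduce that the fairness measure $F$ of~\cite{whs} can be made $O(n^{-2})$ by a minimum-break schedule, for all even $n$ (Section~\ref{sec:measure}).
\end{itemize}
Because of the cases $n=6,10,14$, a theorem that covers all even $n$ must allow some wrong venues. We do not claim that 20 is the best constant. In particular, it remains open whether perfect schedules exist for all $n\equiv2\pmod 4$ with $n>98$.

Three ingredients of the construction are borrowed. Rounds are given by sums of indices, as in the circle method~\cite{dew}. Most teams are grouped into pairs with consecutive ranks and consecutive breaks, as in~\cite{whs}. Finally, we use the standard fact that a 2-regular bipartite graph splits into two perfect matchings.

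\section{Problem Description}
Let $n\ge4$ be even, and number the $N=n-1$ rounds $0,\dots,N-1$. A \emph{schedule} gives each pair of teams a round and a home team, such that each team plays once per round. The \emph{home-away pattern} (HAP) of a team lists its venues round by round. As in~\cite{whs}, we read HAPs circularly, so that round $0$ follows round $N-1$. Since $N$ is odd, each team has a break, and each schedule has at least $n$ breaks. A schedule with exactly $n$ breaks is \emph{single-break}.

The teams have ranks $1,\dots,n$, with rank $1$ the strongest. We call a team odd or even according to its rank. The following rule is taken from~\cite[Lemma 2.3]{whs}.

\begin{definition}\label{def:fair}
The \emph{fair host} of a match is the stronger team if the two ranks differ in parity, and the weaker team otherwise. A match is \emph{reversed} if its home team is not its fair host.
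\end{definition}

In a schedule without reversed matches, the venues of each team alternate along its ranked opponents; that is, the schedule is \emph{ranking-fair}. Up to exchanging all venues, these are the only ranking-fair schedules.

\begin{theorem}[{\cite[Theorem 4.3]{whs}}]\label{thm:whs}
If $n$ is divisible by $4$, there is a single-break schedule without reversed matches.
\end{theorem}

The circle method gives a weaker statement for all even $n$. We need it only for $n=6$ and $n=10$.

\begin{lemma}\label{lem:circle}
For every even $n\ge 4$ there is a single-break schedule with at most $n/2-1$ reversed matches.
\end{lemma}
\begin{proof}
Name the teams by their ranks and take rounds modulo $N$. Distinct teams $i,j\le N$ meet in round $i+j$ at the fair host, which is $i$ exactly when $(j-i)\bmod N$ is odd. So the venues of $i$ alternate in rounds $2i+1,\dots,2i+N-1$. In round $2i$, team $i$ meets team $n$, and with either venue $i$ has one break. Team $n$ may therefore receive any single-break HAP. Of such a HAP and its complement, one reverses at most $(N-1)/2$ matches.
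\end{proof}

We describe single-break HAPs by thresholds. A team is either \emph{upper} or \emph{lower}, and has a \emph{threshold} $\tau\in\{0,\dots,N-2\}$. Round $r$ is \emph{before} the threshold if $r\le\tau$, and \emph{after} it otherwise. An upper team is at home in the even rounds before its threshold and in the odd rounds after it. A lower team is at home in the odd rounds before its threshold and in the even rounds after it. In both cases the only break is formed by rounds $\tau$ and $\tau+1$.

\section{From a Seed to a Schedule}\label{sec:seed}
Throughout this section $K\in\{3,5\}$ and $p\ge0$ are fixed, and
\[
n=8p+2K+8,\qquad N=8p+2K+7,\qquad \mu=4p+2K .
\]

\subsection{Teams, Patterns and Ranks}
There are $8p$ \emph{ordinary} teams, in eight \emph{families} of $p$ teams each. For $1\le k\le p$, the upper teams $W_k,X_k,Y_k,Z_k$ have thresholds
\[
4k,\qquad 4k+1,\qquad \mu+4k,\qquad \mu+4k+1,
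\]
respectively. The lower teams $\bar W_k,\bar X_k,\bar Y_k,\bar Z_k$ have the same four thresholds.

The other $2K+8$ teams are \emph{special}. The $K+4$ upper ones are named $\tm1,\tm2,\dots$ and the $K+4$ lower ones $\tm a,\tm b,\dots$; these names are not ranks. A special team has threshold $\theta+2p\lambda$, where $\theta$ and $\lambda$ are as follows, for $K=3$ on the left and $K=5$ on the right.
\begin{center}\small
\begin{tabular}{c|*{7}{c}}
\toprule
upper&\tm1&\tm2&\tm3&\tm4&\tm5&\tm6&\tm7\\
lower&\tm a&\tm b&\tm c&\tm d&\tm e&\tm f&\tm g\\\midrule
$\theta$&0&1&4&5&7&10&11\\
$\lambda$&0&0&2&2&2&4&4\\\bottomrule
\end{tabular}\qquad
\begin{tabular}{c|*{9}{c}}
\toprule
upper&\tm1&\tm2&\tm3&\tm4&\tm5&\tm6&\tm7&\tm8&\tm9\\
lower&\tm a&\tm b&\tm c&\tm d&\tm e&\tm f&\tm g&\tm h&\tm i\\\midrule
$\theta$&0&1&4&5&7&9&11&14&15\\
$\lambda$&0&0&2&2&2&2&2&4&4\\\bottomrule
\end{tabular}
\end{center}
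The two rounds in each of the disjoint pairs
\begin{equation}\label{eq:twins}
\{4k-2,\,4k\},\qquad\{\mu+4k-2,\,\mu+4k\}\qquad(1\le k\le p+1)
\end{equation}
are called \emph{twins}. If $r$ and $r+2$ are twins, then no threshold equals $r$ or $r+1$. Hence the same teams are at home in both rounds.

The special teams will be divided into three lists $S_1,S_2,S_3$ of even length. From strong to weak, the ranking is
\begin{multline}\label{eq:rank}
W_1,X_1,\dots,W_p,X_p,\quad S_1,\quad \bar Z_p,\bar Y_p,\dots,\bar Z_1,\bar Y_1,\quad S_2,\\
Y_1,Z_1,\dots,Y_p,Z_p,\quad S_3,\quad \bar X_p,\bar W_p,\dots,\bar X_1,\bar W_1 .
\end{multline}
The families $W,\bar Z,Y,\bar X$ are odd and the other four are even. A special team has the parity of its position in its list. So the fair host of a match between special teams does not depend on $p$. Against an ordinary team, the following special teams are the fair host:
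\begin{equation}\label{eq:hosts}
\begin{array}{ll@{\qquad}ll}
W,\bar W: & \text{all odd ones}, & X,\bar X: & \text{all even ones},\\
Y: & \text{even in $S_1,S_2$, odd in $S_3$}, & Z: & \text{odd in $S_1,S_2$, even in $S_3$},\\
\bar Y: & \text{odd in $S_1$, even in $S_2,S_3$}, & \bar Z: & \text{even in $S_1$, odd in $S_2,S_3$}.
\end{array}
\end{equation}

\subsection{Matches Between Ordinary Teams}
Table~\ref{tab:ord} assigns rounds to matches between ordinary teams. The \emph{complement} of such a match is obtained by exchanging barred and unbarred names, and it is assigned to the same round. This covers all matches between ordinary teams except
\begin{equation}\label{eq:post}
W_k\text{--}\bar X_k,\qquad X_k\text{--}\bar W_k,\qquad Y_k\text{--}\bar Z_k,\qquad Z_k\text{--}\bar Y_k\qquad(1\le k\le p).
\end{equation}

\begin{table}[ht]
\centering\small
\caption{Rounds of the matches between ordinary teams, where $1\le k,\ell\le p$ and $s=2(k+\ell)$. An arrow starts at the fair host.}\label{tab:ord}
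\smallskip
\begin{tabular}{cll@{\qquad}cll}
\toprule
&Match&Round&&Match&Round\\\midrule
(a)&$W_k$--$W_\ell$, $k\ne\ell$&$s$&(b)&$Z_k$--$Z_\ell$, $k\ne\ell$&$\mu+s$\\
&$W_k$--$X_\ell$&$s+1$&&$Y_k$--$Z_\ell$&$\mu+s+1$\\
&$X_k$--$X_\ell$, $k\ne\ell$&$s+2$&&$Y_k$--$Y_\ell$, $k\ne\ell$&$\mu+s+2$\\\midrule
(c)&$X_k\to Y_\ell$&$2p+K+s$&(d)&$X_k\to\bar X_\ell$&$4p+K+4+s$\\
&$Y_\ell\to W_k$, $Z_\ell\to X_k$&$2p+K+1+s$&&$\bar X_\ell\to W_k$, $k\ne\ell$&$4p+K+5+s$\\
&$W_k\to Z_\ell$&$2p+K+2+s$&&$W_k\to\bar W_\ell$&$4p+K+6+s$\\\midrule
(e)&$\bar Y_k\to Y_\ell$&$K-4+s$&(f)&$\bar Z_\ell\to W_k$, $\bar Y_\ell\to X_k$&$(s-2p-3)\bmod N$\\
&$Y_k\to\bar Z_\ell$, $k\ne\ell$&$K-3+s$&&$W_k\to\bar Y_\ell$, $X_k\to\bar Z_\ell$&$(s-2p-2)\bmod N$\\
&$\bar Z_k\to Z_\ell$&$K-2+s$\\\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:ordvenue}
In every match of Table~\ref{tab:ord}, and in its complement, the HAPs put the fair host at home and its opponent away.
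\end{lemma}
\begin{proof}
Exchanging barred and unbarred names complements the HAPs. It also reverses the order of the ordinary teams in~\eqref{eq:rank} and changes each parity, so it exchanges fair host and guest. It therefore suffices to treat the listed matches.

In (a), suppose that the two indices are $k<\ell$. Then $4k+1<s$ and $s+2\le4\ell$. So the round is after the threshold of the stronger team and before that of the weaker team. The stronger team is at home when the round is odd, which is when the teams differ in parity. The match $W_k$--$X_k$ is in round $4k+1$, where $W_k$ is at home and $X_k$ is away. Case (b) is the same, shifted by the even number $\mu$.

In (c), the round lies between $4k+2$ and $\mu+4\ell$. So the team with index $k$ is at home if the round is odd, and the other team if it is even. In (d), the round is after both thresholds, so the upper team is at home exactly if the round is odd. In (e), it is before both, so the upper team is at home exactly if it is even. As $K$ is odd, all this agrees with the arrows.

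In (f), let $r$ be the value before reduction modulo $N$. If $r\ge0$, then $r\le2k-2$ is before both thresholds. If $r<0$, then $r+N\ge 6p+2K+6+2\ell>\mu+4\ell+1$ is after both thresholds and has the other parity. Either way the upper team is at home exactly if $r$ is even.
\end{proof}

Next we determine the rounds that are still free. Put $c_0=-1$ and $c_4=2K+6$, and define $c_1,c_2,c_3$ and two further rounds for each family as follows. Barred families have the same values as unbarred ones.
\begin{equation}\label{eq:cuts}
\begin{array}{c|ccc|ll}
&c_1&c_2&c_3&\text{early round}&\text{late round}\\\hline
W_k&2&K+3&K+7&4k&4p+4k+K+5\\
X_k&3&K+2&K+6&4k+2&4p+4k+K+5\\
Y_k&K-2&K+2&2K+3&4k+K-3&\mu+4k+2\\
Z_k&K-1&K+3&2K+2&4k+K-3&\mu+4k
\end{array}
\end{equation}
For a given family, the \emph{quarter} of a number $\delta\in\{-1,\dots,2K+5\}$ is the $t\in\{0,1,2,3\}$ with $c_t\le\delta<c_{t+1}$.

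\begin{lemma}\label{lem:free}
Table~\ref{tab:ord} and its complements give an ordinary team with index $k$ at most one match per round. Its free rounds are its early round, its late round, and the rounds
\begin{equation}\label{eq:free}
2pt+\delta+2k\qquad(-1\le\delta\le2K+5,\ \text{$t$ the quarter of $\delta$}),
\end{equation}
and these are all distinct. The free rounds before its threshold are:
\begin{itemize}
\item for $W$ and $\bar W$, those of quarter $0$ and the early round;
\item for $X$ and $\bar X$, those of quarter $0$;
\item for $Y$ and $\bar Y$, those of quarters $0,1,2$ and the early round;
\item for $Z$ and $\bar Z$, those of quarters $0,1,2$, the early round and the late round.
\end{itemize}
\end{lemma}
\begin{proof}
Subtract $2k$ from every round, and represent the result modulo $N$ by one of the $N$ integers $-2p-1,\dots,6p+2K+5$. For the moment, include the values $\ell=k$ that the table excludes. The eight families of opponents fall into four couples whose formulas differ by one, so each couple fills an interval of $2p$ integers. For $W_k$ these intervals start at $-2p-1$, $2$, $2p+K+3$ and $4p+K+7$, by (f), (a), (c) and (d). Reading off the other families in the same way, the intervals are in all cases
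\[
[\,2p(t-1)+c_t,\ 2pt+c_t-1\,],\qquad t=0,1,2,3.
\]
They are disjoint, and the remaining integers are $2pt+\delta$ with $c_t\le\delta<c_{t+1}$. The two excluded values $\ell=k$ give the early and the late round.

For $W_k$ and $X_k$, the round~\eqref{eq:free} is at most $2k+2\le4k$ if $t=0$, and at least $2p+2k+2\ge4k+2$ otherwise. For $Y_k$ and $Z_k$, it is at most $\mu+2k+2\le\mu+4k$ if $t\le2$, and at least $\mu+2p+2k+2\ge\mu+4k+2$ otherwise. The claims on early and late rounds are immediate from~\eqref{eq:cuts}.
\end{proof}

Early and late rounds are even, and the round~\eqref{eq:free} has the parity of $\delta$. So the venue of an ordinary team in each kind of free round depends on neither $k$ nor $p$. This is what allows a finite table to complete the schedule.

\subsection{Seeds}
An \emph{opponent table} has a row for each family, and columns $\delta=-1,\dots,2K+5$, \emph{early} and \emph{late}. Each cell names the opponent of the teams of that family in the corresponding free round. We require two things.
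\begin{itemize}
\item Each row contains each special team once, and the symbol $\circ$ once. This symbol stands for the match in~\eqref{eq:post}. The rows $W,\bar X$ have it in the same even column, which lies in quarter~2 of both; so do the rows $X,\bar W$. The same holds with quarter~1 for $Y,\bar Z$ and for $Z,\bar Y$.
\item A special team that occurs in the early column occurs there exactly twice: once in a row of type $W$ or $X$, and once in a row of type $Y$ or $Z$ (barred or not). The same holds for the late column.
\end{itemize}
A special team in column $\delta$, in quarter $t$ of that row, has \emph{offset $\delta$ in quarter $t$}. A team in the early column has one offset in each of the quarters $0$ and $1$. Both equal $K-3$ if it occurs there in a row of type $W$, and $K-1$ if in a row of type $X$. A team in the late column has one offset in each of the quarters $2$ and $3$. Both equal $K+5$ if it occurs there in a row of type $Z$, and $K+7$ if in a row of type $Y$. Thus every special team has eight offsets.

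For a special team $u$ and $0\le r\le2K+6$, let $j_u(r)$ be the number of offsets $\delta$ of $u$ with $\delta<r$ and $\delta\equiv r\pmod2$.

\begin{definition}
A \emph{seed} consists of lists $S_1,S_2,S_3$, an opponent table, and a \emph{match table}. The match table gives each pair of special teams a home team, a \emph{row} $r\in\{0,\dots,2K+6\}$ and a \emph{level} $j\in\{0,\dots,4\}$. The following must hold.
\begin{itemize}
\item[(S1)] For each special team and each parity, there is one offset $\delta_t$ of that parity in each quarter $t$, and $\delta_0\le\delta_1\le\delta_2\le\delta_3$. Moreover, $\delta_t\le\theta$ for $t<\lambda$, and $\delta_t\ge\theta-1$ for $t\ge\lambda$.
\item[(S2)] Consider a cell of the opponent table that holds a special team. Take the venue of the family from Lemma~\ref{lem:free}, and regard the special team as being before its threshold exactly in the quarters $t<\lambda$. Then the fair host is at home and its opponent is away.
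\item[(S3)] Each special team $u$ has one match in each row $r$, and its level is $j_u(r)$. Here a match in row $r$ may be counted, for $u$, as a match in row $r'$ in two situations: if $\{r,r'\}=\{2,4\}$ and its level is $0$ or $2$, or if $\{r,r'\}=\{2K+2,2K+4\}$ and its level is $2$ or $4$.
\item[(S4)] The venues in row $r$ agree with round $r$ of the HAPs with thresholds $\theta$.
\end{itemize}
\end{definition}
Since $\lambda$ is even, (S2) is unambiguous for the early and late columns. None of the conditions involves $p$.

A seed defines a \emph{draft}, in which every match has a round. Table~\ref{tab:ord} and the opponent table place the matches of the ordinary teams. A match in row $r$ and at level $j$ of the match table goes to round $r+2pj$. A special team may have two matches in one round of the draft, but only in a harmless way.

\begin{lemma}\label{lem:count}
In the draft, every team has two matches in each pair of twin rounds, and one match in each other round.
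\end{lemma}
\begin{proof}
Ordinary teams have one match in every round, by Lemma~\ref{lem:free}. Let $u$ be special. Fix a parity, and let $\delta_0\le\dots\le\delta_3$ be the offsets of $u$ of that parity. Put
\[
I_t=\{2pt+\delta_t+2k: 1\le k\le p\},\qquad t=0,1,2,3.
\]
Let $r$ run over the rows of this parity. In increasing order, the rounds of this parity are the numbers $r\le\delta_0$, then $I_0$, then the numbers $r+2p$ with $\delta_0<r\le\delta_1$, then $I_1$, and so on, ending with the numbers $r+8p$ with $r>\delta_3$. So the sets $I_t$ and the numbers $r+2p\,j_u(r)$ partition these rounds. It suffices to show that $u$ has one match in each of them, once some rounds are replaced by their twins.

By (S3), the matches of $u$ against special teams supply the rounds $r+2p\,j_u(r)$. Indeed, in the two exceptional situations $r+2pj$ and $r'+2pj$ are twins by~\eqref{eq:twins}. An offset $\delta_t$ that comes from a numbered column supplies exactly $I_t$, by~\eqref{eq:free}.

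It remains to treat the two equal offsets $\delta$ that come from the early or the late column. In the early case, $I_0\cup I_1$ consists of the rounds $\delta+4k-2$ and $\delta+4k$ for $1\le k\le p$. In the late case, $I_2\cup I_3$ consists of the same expressions increased by $4p$. We compare them with the rounds in~\eqref{eq:cuts}, omitting the common term $4k$ or $4p+4k$:
\[
\begin{array}{l|cc}
&\text{needed}&\text{supplied}\\\hline
\text{early, type }W&K-5,\ K-3&0,\ K-3\\
\text{early, type }X&K-1,\ K-3&2,\ K-3\\
\text{late, type }Z&K+3,\ K+5&2K,\ K+5\\
\text{late, type }Y&K+7,\ K+5&2K+2,\ K+5
\end{array}
\]
For $K=3$, the only differences are that round $4k$ replaces $4k-2$, and $\mu+4k+2$ replaces $\mu+4k+4$. For $K=5$, round $4k+2$ replaces $4k+4$, and $\mu+4k$ replaces $\mu+4k-2$. All four are pairs of twins.
\end{proof}

\begin{lemma}\label{lem:venue}
In every match of the draft, the HAPs put one team at home and the other away. The home team is the one named in the match table if both teams are special, and it is the fair host otherwise.
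\end{lemma}
\begin{proof}
Lemma~\ref{lem:ordvenue} covers Table~\ref{tab:ord} and its complements. The matches $W_k$--$\bar X_k$ and $X_k$--$\bar W_k$ are in even rounds after both thresholds, so $\bar X_k$ and $\bar W_k$ are at home. The matches $Y_k$--$\bar Z_k$ and $Z_k$--$\bar Y_k$ are in even rounds before both thresholds, so $Y_k$ and $Z_k$ are at home. In each case the home team is the weaker of two teams of equal parity.

Let $u$ be special, with threshold $\theta+2p\lambda$, and use the notation of the previous proof. If $t<\lambda$, then by (S1) all rounds in $I_t$ are at most $2p(t+1)+\delta_t\le\theta+2p\lambda$. If $t\ge\lambda$, they are at least $2pt+\delta_t+2>\theta+2p\lambda$. Passing to a twin does not change a venue. So the venues of $u$ against ordinary teams are those used in (S2).

Finally, let $j=j_u(r)$. If $r\le\theta$, then an offset $\delta_t\equiv r\pmod 2$ with $t\ge\lambda$ is at least $r-1$, and hence at least $r$. So $j\le\lambda$ and $r+2pj\le\theta+2p\lambda$. If $r>\theta$, then $\delta_t<r$ for all $t<\lambda$. So $j\ge\lambda$ and $r+2pj>\theta+2p\lambda$. Thus $u$ has the same venue in round $r+2pj$ as it has in round $r$ when $p=0$. This remains true in the exceptional situations of (S3), where the rounds concerned are twins for every $p$, including $p=0$. Now apply (S4).
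\end{proof}

\begin{theorem}\label{thm:seed}
Let $K\in\{3,5\}$, and suppose that there is a seed whose match table has $c$ reversed matches. Then for every $p\ge0$ there is a single-break schedule on $8p+2K+8$ teams with exactly $c$ reversed matches, all of them between special teams.
\end{theorem}
\begin{proof}
Take the draft with the venues of Lemma~\ref{lem:venue}, and consider a pair of twin rounds. The same teams are at home in both. By Lemma~\ref{lem:count}, the matches of these two rounds form a 2-regular bipartite graph between the home teams and the away teams. Its cycles are even, so it splits into two perfect matchings. Assign one to each of the two rounds; no venue changes. After doing so for every pair of twins, each team plays once per round and follows its single-break HAP.
\end{proof}

\section{Results}\label{sec:results}
We now give a seed for each value of $K$. In the opponent tables, vertical lines separate the quarters, and a special team is underlined if it plays at home. In the match tables, a match is written as two symbols with the home team first, so \tm{41} means that team \tm4 hosts team \tm1. Reversed matches carry an asterisk.

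The conditions can be checked by inspection. For (S1), we list the offsets of each team in the order of their quarters. For (S2), the underlined teams in each row are exactly the fair hosts listed in~\eqref{eq:hosts}. They occupy the cells in which the family is away, and each special team has the venue opposite to that of the family. For (S3), the level of a match is found by counting the smaller offsets of the right parity. For (S4), the home teams in an even row $r$ are the upper teams with $\theta\ge r$ and the lower teams with $\theta<r$; in an odd row they are the other teams.

\subsection{The Case $n=8p+14$}
\begin{lemma}\label{lem:three}
For $K=3$ there is a seed with $20$ reversed matches.
\end{lemma}
\begin{proof}
Take $S_1=(\tm6,\tm7,\tm3,\tm4,\tm1,\tm2)$, $S_2=(\tm e,\tm5)$ and $S_3=(\tm g,\tm f,\tm b,\tm a,\tm d,\tm c)$. The opponent table is
\begin{center}\small\ttfamily
\begin{tabular}{c|*{13}{c}||cc}
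\toprule
$\delta$&$-1$&$0$&$1$&$2$&$3$&$4$&$5$&$6$&$7$&$8$&$9$&$10$&$11$&\textrm{early}&\textrm{late}\\\midrule
$W$&\h g&f&\h1&\q{\h3}&4&\h6&5&\q{\h b}&7&$\circ$&a&\q{\h d}&c&2&\h e\\
$X$&\h f&1&\h2&g&\q3&\h4&\q6&\h a&b&$\circ$&\q d&\h c&e&\h5&\h7\\
$Y$&\h d&c&\q{\h g}&$\circ$&\h2&1&\q{\h4}&f&\h5&3&\q6&\h b&a&e&\h7\\
$Z$&\h c&d&\h e&\q{$\circ$}&\h f&g&\h1&\q4&\h3&\q{\h a}&7&\h6&b&2&5\\\midrule
$\bar W$&7&\h6&a&\q c&\h d&f&\h e&\q2&\h g&$\circ$&\h1&\q4&\h3&\h b&5\\
$\bar X$&6&\h a&b&\h7&\q{\h c}&d&\q{\h f}&1&\h2&$\circ$&\q{\h4}&3&\h5&e&g\\
$\bar Y$&4&\h3&\q7&$\circ$&b&\h a&\q d&\h6&e&\h c&\q{\h f}&2&\h1&\h5&g\\
$\bar Z$&3&\h4&5&\q{$\circ$}&6&\h7&a&\q{\h d}&c&\q1&\h g&f&\h2&\h b&\h e\\\bottomrule
\end{tabular}
\end{center}
It gives the following offsets.
\begin{center}\small
\begin{tabular}{cll@{\qquad}cll}
\toprule
Teams&Odd&Even&Teams&Odd&Even\\\midrule
\tm1, \tm a&$1,5,9,11$&$0,4,6,8$&\tm5, \tm e&$1,5,7,11$&$2,2,8,8$\\
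\tm2, \tm b&$1,3,7,11$&$0,0,6,10$&\tm6, \tm f&$-1,3,5,9$&$0,4,6,10$\\
\tm3, \tm c&$-1,3,7,11$&$0,2,8,10$&\tm7, \tm g&$-1,1,7,9$&$2,4,10,10$\\
\tm4, \tm d&$-1,3,5,9$&$0,4,6,10$\\\bottomrule
\end{tabular}
\end{center}
The match table below contains each of the 91 pairs once.
\begin{center}\small
\begin{tabular}{r|ll}
\toprule
Row&\multicolumn{2}{l}{Matches, by level $j$}\\\midrule
0&$j=0$: \tm{1f 2g 3e* 4c* 5d 6a 7b}\\
1&$j=0$: \tm{12 ba e5}&$j=1$: \tm{c7 d6 f4 g3}\\
2&$j=0$: \tm{5g 7e}&$j=1$: \tm{3f 41 6c ad}\\
3&$j=1$: \tm{13 24 ca db e6 f5}&$j=2$: \tm{g7*}\\
4&$j=1$: \tm{4g 61* 7d af}&$j=2$: \tm{32 52 bc be}\\
5&$j=1$: \tm{15 ea}&$j=2$: \tm{2b 34 dc f7 g6}\\
6&$j=2$: \tm{54 63* 71 a2 bg cf de}\\
7&$j=2$: \tm{1b* 27 35 ec ga}&$j=3$: \tm{46* fd}\\
8&$j=2$: \tm{73 75* cg* eg*}&$j=3$: \tm{62 a4 bf* d1}\\
9&$j=2$: \tm{1a}&$j=3$: \tm{2c* 3b* 47 56* fe* gd*}\\
10&$j=3$: \tm{6f b4* c3* d2*}&$j=4$: \tm{a5 e1}\\
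11&$j=3$: \tm{1c 2e 3a 5b}&$j=4$: \tm{4d 67 gf}\\
12&$j=4$: \tm{a7 b6 c5 d3 e4* f2 g1}\\\bottomrule
\end{tabular}
\end{center}
The exceptions in (S3) are used four times. The matches \tm{52} and \tm{be} count in row 2 for teams \tm2 and \tm b, respectively. The matches \tm{75} and \tm{eg} count in row 10 for teams \tm7 and \tm g. The inspection described above now confirms (S1)--(S4). Applying Definition~\ref{def:fair} to the order $S_1,S_2,S_3$ gives the 20 marked matches.
\end{proof}

\subsection{The Case $n=8p+18$}
\begin{lemma}\label{lem:five}
For $K=5$ there is a seed with $19$ reversed matches.
\end{lemma}
\begin{proof}
Take $S_1=(\tm3,\tm4,\tm1,\tm2,\tm b,\tm a)$, $S_2=(\tm g,\tm f,\tm e,\tm5,\tm6,\tm7)$ and $S_3=(\tm8,\tm9,\tm i,\tm h,\tm d,\tm c)$. The opponent table is
\begin{center}\small\ttfamily\setlength{\tabcolsep}{5pt}
\begin{tabular}{c|*{17}{c}||cc}
\toprule
$\delta$&$-1$&$0$&$1$&$2$&$3$&$4$&$5$&$6$&$7$&$8$&$9$&$10$&$11$&$12$&$13$&$14$&$15$&\textrm{early}&\textrm{late}\\\midrule
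$W$&\h i&h&\h1&\q{\h3}&4&\h6&5&\h b&7&\q{\h8}&a&$\circ$&9&\q{\h d}&f&\h g&c&2&\h e\\
$X$&\h h&1&\h2&i&\q3&\h4&6&\h7&\q8&$\circ$&b&\h9&\q d&\h c&e&\h f&g&\h5&\h a\\
$Y$&\h d&c&\h f&g&\q{\h i}&$\circ$&\h2&1&\q{\h4}&3&\h5&h&\h7&6&\q9&\h8&b&e&\h a\\
$Z$&\h c&d&\h e&f&\h g&\q{$\circ$}&\h h&i&\h1&\q4&\h3&7&\h6&\q{\h b}&8&\h9&a&2&5\\\midrule
$\bar W$&9&\h b&a&\q c&\h d&f&\h e&h&\h g&\q{$\circ$}&\h i&2&\h1&\q4&\h3&7&\h6&\h8&5\\
$\bar X$&8&\h9&b&\h a&\q{\h c}&d&\h f&g&\q{\h2}&1&\h h&$\circ$&\q{\h4}&3&\h5&6&\h7&e&i\\
$\bar Y$&4&\h3&6&\h7&\q a&$\circ$&8&\h9&\q d&\h c&e&\h b&g&\h f&\q{\h h}&2&\h1&\h5&i\\
$\bar Z$&3&\h4&5&\h6&7&\q{$\circ$}&9&\h a&b&\q{\h d}&c&\h g&f&\q1&\h i&h&\h2&\h8&\h e\\\bottomrule
\end{tabular}
\end{center}
It gives the following offsets.
\begin{center}\small
\begin{tabular}{cll@{\qquad}cll}
\toprule
Team&Odd&Even&Team&Odd&Even\\\midrule
\tm1&$1,7,11,15$&$0,6,8,12$&\tm a&$1,3,9,15$&$2,6,12,12$\\
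\tm2&$1,5,7,15$&$2,2,10,14$&\tm b&$1,7,9,15$&$0,6,10,12$\\
\tm3&$-1,3,9,13$&$0,2,8,12$&\tm c&$-1,3,9,15$&$0,2,8,12$\\
\tm4&$-1,3,7,11$&$0,4,8,12$&\tm d&$-1,3,7,11$&$0,4,8,12$\\
\tm5&$1,5,9,13$&$4,4,10,10$&\tm e&$1,5,9,13$&$4,4,10,10$\\
\tm6&$1,5,11,15$&$2,4,12,14$&\tm f&$1,5,11,13$&$2,4,12,14$\\
\tm7&$3,7,11,15$&$2,6,10,14$&\tm g&$3,7,11,15$&$2,6,10,14$\\
\tm8&$-1,5,7,13$&$2,2,8,14$&\tm h&$-1,5,9,13$&$0,6,10,14$\\
\tm9&$-1,5,11,13$&$0,6,10,14$&\tm i&$-1,3,9,13$&$2,6,12,12$\\\bottomrule
\end{tabular}
\end{center}
The match table below contains each of the 153 pairs once.
\begin{center}\small
\begin{tabular}{r|ll}
\toprule
Row&\multicolumn{2}{l}{Matches, by level $j$}\\\midrule
0&$j=0$: \tm{1h 2i 3c 4g 5f 6e 7d 8b 9a}\\
1&$j=0$: \tm{12 ba e7 f6 g5}&$j=1$: \tm{c9 d8 h4 i3}\\
2&$j=0$: \tm{5i 6g 7f ae}&$j=1$: \tm{3h 41 9d bc}\\
3&$j=0$: \tm{g7}&$j=1$: \tm{13 24 ca db e9 f8 h5 i6}\\
4&$j=0$: \tm{52 8e};\ \ $j=1$: \tm{4i 61 7h* 9g* ad bf}&$j=2$: \tm{32 8c}\\
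5&$j=1$: \tm{15 27* eb f9* g8* h6*}&$j=2$: \tm{34 dc ia*}\\
6&$j=1$: \tm{7i 9h* ag b1}&$j=2$: \tm{54 63 82* cf de}\\
7&$j=1$: \tm{17 gb}&$j=2$: \tm{29* 35 46 ec fd ha i8}\\
8&$j=2$: \tm{62* 74 81 95 af* b3 ch dg ei*}\\
9&$j=2$: \tm{1a 37 56 fe gc hb* i9*}&$j=3$: \tm{2d 48}\\
10&$j=2$: \tm{75 96* a2 bi* eg fh*}&$j=3$: \tm{83 c4 d1}\\
11&$j=2$: \tm{19 67 gf}&$j=3$: \tm{2e 3a 4b 58 hd ic}\\
12&$j=2$: \tm{a6 fi}&$j=3$: \tm{8h 94 b7 c2 d3 g1}\\
13&$j=3$: \tm{1f 2b 39 5a 6c 78 he* ig}&$j=4$: \tm{4d}\\
14&$j=3$: \tm{86 97 f2 gh}&$j=4$: \tm{a4 b5 c5 di e1 e3}\\
15&$j=3$: \tm{1c 2g 6b 7a}&$j=4$: \tm{3f 4e 5d 89 ih}\\
16&$j=4$: \tm{a8 b9 c7 d6 e5 f4 g3 h2 i1}\\\bottomrule
\end{tabular}
\end{center}
In (S3), the matches \tm{52} and \tm{8e} count in row 2 for teams \tm2 and \tm8, respectively. The matches \tm{b5} and \tm{e1} count in row 12 for teams \tm5 and \tm e. Inspection confirms (S1)--(S4), and Definition~\ref{def:fair} gives the 19 marked matches.
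\end{proof}

\subsection{Any Even Number of Teams}
The two seeds together cover all $n\equiv2\pmod 4$ from 14 on.

\begin{theorem}\label{thm:main}
Let $n\ge4$ be even.
\begin{itemize}
\item[(i)] There is a single-break schedule with at most $20$ reversed matches, which together involve at most $18$ teams.
\item[(ii)] There is a ranking-fair schedule with at most $n+80$ breaks, in which at most $18$ teams have more than one break.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), use Theorem~\ref{thm:whs} if $4$ divides $n$, and Lemma~\ref{lem:circle} if $n\in\{6,10\}$. Every other $n$ equals $8p+14$ or $8p+18$ for some $p\ge0$. Then apply Theorem~\ref{thm:seed} to the seed of Lemma~\ref{lem:three} or Lemma~\ref{lem:five}.

For (ii), take the schedule of (i) and move each reversed match to its fair host, keeping its round. This changes at most 40 entries in the HAPs of at most 18 teams. Changing one entry creates at most two breaks.
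\end{proof}

The bound in (i) is smaller than that of Lemma~\ref{lem:circle} as soon as $n>42$. Part (ii) is of interest for large $n$: it shows that the least number of breaks in a ranking-fair schedule is $n+O(1)$ for all even $n$.

\section{The Measure of Ranking Fairness}\label{sec:measure}
We finish by expressing the result in the measure of~\cite{whs}. Let $H^u_{i,j}$ be the number of home games of team $u$ against its $i$-th through $j$-th strongest opponents. The measure is
\[
F=\frac1n\sum_u\frac{\Delta_u-\frac18(n-2)^2}{\frac1{24}n(n-1)(n-2)},
\qquad\text{where}\quad
\Delta_u=\sum_{1\le i<j\le n-1}\Bigl|H^u_{i,j}-\frac{j-i+1}2\Bigr| .
\]

\begin{corollary}
For every even $n\ge4$ there is a single-break schedule with
\[
F\le\frac{240}{(n-1)(n-2)} .
\]
\end{corollary}
\begin{proof}
Without reversed matches, each of the $(n-2)^2/4$ intervals $[i,j]$ of odd length contributes $1/2$ to $\Delta_u$ and the others contribute nothing, so $F=0$. A position $x$ lies in at most $x(n-x)\le n^2/4$ intervals. Changing the venue at that position therefore increases $\Delta_u$ by at most $n^2/4$. The schedule of Theorem~\ref{thm:main}(i) has at most 40 such changes in total. Hence $\sum_u\bigl(\Delta_u-\frac18(n-2)^2\bigr)\le10n^2$, and the bound follows.
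\end{proof}

\end{document}
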